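# The Price of Assisting One Straggler at a Time: A Sharp Regret Bound for Min-Max Load Balancing under Random-Walk Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the DOLBIE algorithm of Wang and Liang, only the straggler gives up workload in each round. We determine how well any algorithm with this design can perform on a natural random instance. The instance has $N$ workers of equal speed, whose delays follow independent sub-Gaussian random walks with step variance $\sigma^2$, and whose balanced loads stay away from zero. Up to a start-up term and boundary corrections to the walks, every online algorithm that relieves at most $k$ workers per round has expected dynamic regret at least $\frac23\sigma\sqrt{N/k}-O(\sigma)$ per round. This holds even with randomization and full information. A risk-averse water-filling rule achieves $\frac23\sigma\sqrt{N/k}+O(\sigma\sqrt{\ln N})$, so the constant $2/3$ is sharp. For $k=1$, log-concave steps, and inactive boundaries, this rule is exactly optimal: its regret is stochastically smallest for every $N$ and every such horizon. For small $\sigma$ and long horizons, DOLBIE with its prescribed step sizes loses $\Omega(\sigma N)$ per round, whereas unrestricted rebalancing loses $O(\sigma\sqrt{\ln N})$.**

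## I. Introduction

A synchronous parallel computation advances at the pace of its slowest worker. When the workers' delays change over time, the workload must be divided again and again using feedback from earlier rounds. Wang and Liang [1] formulated this task as online min-max load balancing and proposed DOLBIE to solve it. Their design rests on two rules. First, work is taken only from the current straggler. Second, the helpers are risk-averse: none accepts so much work that it would have finished later than the straggler did.

The analysis in [1] gives an upper bound on the dynamic regret over $T$ rounds. For $L$-Lipschitz costs, that bound is never smaller than $LT\sqrt{N-1}/2$, and no lower bound accompanies it. It is therefore unclear how much could be gained from better step sizes or a better choice of helpers, and how much loss is built into the two rules.

We answer this question for the batch-size tuning model of [1] with equal processing speeds and randomly drifting communication delays. This is a benign instance, with affine costs, a unique minimizer in each round, and no adversary. Even so, the first rule is expensive. A typical worker waits about $N$ rounds to be relieved, and its delay drifts by about $\sigma\sqrt N$ in the meantime.

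Turning this observation into a sharp bound meets two difficulties. A lower bound must cover adaptive algorithms that let the makespan oscillate, or that first concentrate the excess on one worker and then remove it in a single round. An upper bound must control the extreme member of an interacting system over an arbitrarily long horizon. We handle both by tracking the accumulated regret together with the sums of the largest imbalances.

Our contributions, all for this model, are the following.

- We prove that every algorithm relieving at most $k$ workers per round has expected regret at least $\frac23\sigma\sqrt{N/k}-O(\sigma)$ per round, apart from explicit start-up and boundary terms (Theorem 1).
- We match the leading term with a risk-averse water-filling rule, LEVEL, up to $O(\sigma\sqrt{\ln N})$ per round and the boundary term (Theorem 2).
- For $k=1$, log-concave steps, and inactive boundaries, we show that LEVEL minimizes every tail probability of the regret (Theorem 3). In this case risk aversion costs nothing.
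- We show that, for small $\sigma$ and long horizons, the step sizes prescribed for DOLBIE lose a further factor $\Omega(\sqrt N)$ (Theorem 4).

Section II reviews earlier work, and Section III defines the model. Section IV describes LEVEL. Section V proves the three main theorems, Section VI compares them with DOLBIE, and Section VII concludes.

## II. Related Work

### A. Online Min-Max Optimization

DOLBIE [1] and its predecessor DORA [2], which treats decreasing costs, come with upper bounds on the dynamic regret in terms of the path length of the minimizers. Those bounds cover general monotone Lipschitz costs, but they do not show what the best straggler-based algorithm can achieve. Our instances belong to the class considered in [1], so our lower bound limits every refinement of DOLBIE that keeps its first rule. We are not aware of an earlier lower bound for this family of algorithms.

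### B. Dynamic Load Balancing

In the cup game [3], an adversary distributes water and a player empties one cup per round. Its analysis uses invariants on the $j$ fullest cups, an idea that we borrow. Dynamic averaging processes [4], [5] bound the load gap under random arrivals for a given protocol. In contrast, we optimize over all policies and identify the leading constant.

Exact optimality through comparisons of sorted partial sums is classical for shortest-queue routing [6], [7]. Our proof of Theorem 3 follows that pattern and uses the known compatibility of majorization with log-concave noise [8]. Majorization alone is not preserved when a single worker is relieved, so we use an order that also includes past regret.

### C. Particle Systems with Removal

The closest mathematical model is that of Carinci, De Masi, Giardinà, and Presutti [9], in which random walkers are injected at a fixed wall and the rightmost walker is removed. They obtain a hydrodynamic limit from upper and lower barriers, and the stationary densities are linear. Atar [10] treats related removal mechanisms. Our comparison functions describe such a linear density, and the use of barriers is inspired by this work. However, these results concern fixed dynamics and give no bound over control policies.

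Tang and Tsai [11] found the sharp constant for a different control problem on many Brownian particles, in which a unit drift is allocated to maximize the number of survivors. We use no hydrodynamic limit, and our bounds hold for finite $N$ and $T$.

## III. Motivation and Problem Formulation

### A. Example: Batch Size Tuning with Drifting Delays

In synchronous training, worker $i$ processes a fraction $x$ of the batch and then transmits its gradient [1]. With identical processors, its completion time in round $t$ is

$$f_{i,t}(x)=Lx+d_{i,t}, \tag{1}$$

where $d_{i,t}$ is the communication delay. Our running example is the *clipped walk*. Let $W=L/(2N)$ and $d_{i,0}=W/2$. In each round, every delay takes an independent step $\xi_{i,t}$ of mean zero and variance $\sigma^2$, and is then clipped to $[0,W]$.

### B. General Problem Formulation

Let $N\ge2$, and let $\mathcal F$ be the probability simplex in $\mathbb R^N$. The costs are given by (1), with $\boldsymbol d_0$ fixed and

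$$\boldsymbol d_t=\boldsymbol d_{t-1}+\boldsymbol\xi_t+\boldsymbol\epsilon_t .$$

The coordinates of $\boldsymbol\xi_t$ are independent copies of a random variable $\xi$, and are independent of everything before round $t$. The *correction* $\boldsymbol\epsilon_t$ may depend on the steps up to round $t$. It accounts for effects such as clipping. We write $V_t=\sum_{\tau\le t}\mathbb E\|\boldsymbol\epsilon_\tau\|_1$ and assume $V_T<\infty$.

The allocation that equalizes the completion times is

$$x^*_{i,t}=\frac1N+\frac{\bar d_t-d_{i,t}}{L},$$

where a bar denotes the average of the coordinates. Whenever $\boldsymbol x^*_t$ is nonnegative, it is the unique minimizer over $\mathcal F$ of $f_t(\boldsymbol x)=\max_i f_{i,t}(x_i)$.

An online algorithm starts from $\boldsymbol x_1=\boldsymbol x_0^*$. It may be randomized, and it chooses $\boldsymbol x_{t+1}\in\mathcal F$ with full knowledge of rounds $1,\dots,t$. Its dynamic regret is

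$$\mathrm{Reg}_T=\sum_{t=1}^T\big(f_t(\boldsymbol x_t)-f_t(\boldsymbol x_t^*)\big).$$

For $1\le k<N$, we call it a **$k$-donor algorithm** if, in every round, at most $k$ workers have $x_{i,t+1}<x_{i,t}$. The donors need not be the slowest workers, and the released work may be distributed in any way. DOLBIE is a one-donor algorithm for every choice of step sizes. Throughout,

$$w=\sqrt{N/k}.$$

## IV. Assistance by Water-Filling

### A. Important Quantities

Define the imbalance before and after the update of round $t$ by

$$\boldsymbol y_t=L(\boldsymbol x_t-\boldsymbol x_t^*),\qquad \boldsymbol z_t=L(\boldsymbol x_{t+1}-\boldsymbol x_t^*).$$

Both vectors sum to zero, and the regret of round $t$ is $M_t=\max_i y_{i,t}$. With the notation $\boldsymbol v^\circ=\boldsymbol v-\bar v\mathbf 1$, we have

$$\boldsymbol z_0=\boldsymbol 0,\qquad \boldsymbol y_t=\boldsymbol z_{t-1}+\boldsymbol\xi_t^\circ+\boldsymbol\epsilon_t^\circ. \tag{2}$$

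Let $S_j(\boldsymbol v)$ be the sum of the $j$ largest coordinates of $\boldsymbol v$, with $S_0=0$. It is concave in $j$. Let $U_a(\boldsymbol v)=\sum_i(v_i-a)_+$ be the total excess above level $a$.

For any vector $\boldsymbol e$, the positive and negative parts of $\boldsymbol e^\circ$ each have mass at most $\|\boldsymbol e\|_1$. Hence

$$|S_j(\boldsymbol v+\boldsymbol e^\circ)-S_j(\boldsymbol v)|\le\|\boldsymbol e\|_1,\qquad |U_a(\boldsymbol v+\boldsymbol e^\circ)-U_a(\boldsymbol v)|\le\|\boldsymbol e\|_1. \tag{3}$$

The following lemma is the only property of $k$-donor algorithms that our lower bound uses.

**Lemma 1.** *If $z_i\ge y_i$ for all but at most $k$ indices, then $k\max_i y_i+S_j(\boldsymbol z)\ge S_{j+k}(\boldsymbol y)$ for $0\le j\le N-k$.*

*Proof.* Among the $j+k$ largest coordinates of $\boldsymbol y$, choose $j$ that do not decrease. Their sum is at most $S_j(\boldsymbol z)$. Each of the other $k$ is at most $\max_i y_i$. □

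### B. Algorithm Design

LEVEL takes back the workload of the $k$ slowest workers and redistributes it by water-filling.

> **Algorithm 1: LEVEL$_k$ (update after round $t$)**
>
> 1. Collect the completion times $l_i=f_{i,t}(x_{i,t})$. Let $K$ be a set of $k$ workers with the largest times.
> 2. Set $p_i=l_i-Lx_{i,t}$ for $i\in K$, and $p_i=l_i$ for $i\notin K$.
> 3. Find the largest $H$ with $\sum_i\max\{p_i,H\}=\sum_i l_i$.
> 4. Set $x_{i,t+1}=x_{i,t}+(\max\{p_i,H\}-l_i)/L$ for all $i$.

The level $H$ exists because $\sum_i p_i\le\sum_i l_i$, and it satisfies $H\le\bar l$. The new allocation is feasible, and only workers in $K$ can lose work. Any worker that gains work would have finished at time $H\le\max_i l_i$. Thus LEVEL$_1$ obeys both design rules of [1].

In terms of imbalances, with $h=H-\bar l\le0$,

$$z_{i,t}=\begin{cases}\max\{y_{i,t},h\},& i\notin K,\\ \max\{-Lx^*_{i,t},h\},& i\in K.\end{cases} \tag{4}$$

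### C. Computation and Communication Complexity

In a master-worker system, each worker sends one scalar and receives one scalar per round. The master finds $H$ by sorting, in $O(N\log N)$ time. It uses $L$, but it needs neither $T$ nor any information about the law of $\xi$.

## V. Dynamic Regret Analysis

**Assumption 1 (Steps).** *$\mathbb E\xi=0$, $\mathbb E\xi^2=\sigma^2>0$, and $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2b^2\sigma^2/2}$ for all real $\lambda$.*

**Assumption 2 (Balanced loads).** *Almost surely, $Lx^*_{i,t}\ge\sigma\sqrt N/3$ for all $i$ and $0\le t\le T$.*

The letter $C$ denotes constants that depend only on $b$ and may change from line to line.

For the clipped walk, $Lx^*_{i,t}\ge W$, so Assumption 2 holds when $\sigma\sqrt N\le3W$. Clipping also gives

$$(d_{i,t}-W/2)^2\le(d_{i,t-1}+\xi_{i,t}-W/2)^2-W|\epsilon_{i,t}|.$$

Taking expectations and summing over $i$ and $t$, we obtain for this example

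$$V_T\le NT\sigma^2/W. \tag{5}$$

The following picture motivates the proofs but is not used in them. In the best steady state, the completion times fill an interval of width $\sigma w$. Their density falls linearly to zero at the top of the interval, so the maximum exceeds the mean by two thirds of the width.

### A. Lower Bound

**Theorem 1.** *Under Assumptions 1 and 2, every $k$-donor algorithm satisfies*

$$\mathbb E\,\mathrm{Reg}_T\ \ge\ \sigma T\Big(\frac23\sqrt{\frac Nk}-C\Big)-\frac{\sigma}{10}\Big(\frac Nk\Big)^{3/2}-\frac{V_T}{k}.$$

*Proof.* Rescale the costs so that $\sigma=1$. The regret is nonnegative, so we may assume $w\ge4$. We first quantify how much one random step increases a partial sum.

**Lemma 2.** *Let $n$ be an integer with $k\le n\le N-kw^{3/2}$, and let $\beta=2\sqrt{kn}$. There is an integer random variable $D$ with $0\le n+D\le N$ and*

$$\mathbb ED=0,\qquad \mathbb ED^2\le\beta^2+5\beta,\qquad \mathbb E|D|^3\le C\beta^3,$$

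*such that every fixed $\boldsymbol v\in\mathbb R^N$ satisfies*

$$\mathbb E\,S_n(\boldsymbol v+\boldsymbol\xi^\circ)\ge\mathbb E\,S_{n+D}(\boldsymbol v)+\beta-Ck. \tag{6}$$

***Proof of Lemma 2.*** Centering does not change the expectation on the left, so we replace $\boldsymbol\xi^\circ$ by $\boldsymbol\xi$. By symmetry, assume $v_1\ge\dots\ge v_N$. We will select exactly $n$ coordinates by a rule that depends only on $\boldsymbol\xi$.

Extend $\boldsymbol\xi$ to independent copies indexed by $I=\{1-N,\dots,2N\}$. Put $r=(n/k)^{1/4}/4$ and $\eta_i=\xi_i\mathbf 1\{|\xi_i|\le r\}$. Sort $I$ in increasing order of the keys $i-\beta\eta_i$, breaking ties by index, and label the positions again by $I$. Index $i$ lands in position $i-D_i$, where

$$D_i=\#\{l<i: i-l<\beta(\eta_i-\eta_l)\}-\#\{l>i: l-i<\beta(\eta_l-\eta_i)\}.$$

Two indices can change order only if their distance is less than

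$$2\beta r=k(n/k)^{3/4}\le\min\{n,N-n\}.$$

This has two consequences. First, the pairs $(\xi_i,D_i)$ for $1\le i\le N$ share one law, which we denote by $(\xi,D)$. Second, $|D_i|\le\min\{n,N-n\}$ for all $i\in I$.

In particular, all $N$ indices $i\le0$ land in positions at most $n$, and no index $i>N$ does. There are $N+n$ such positions. Therefore exactly $n$ indices in $\{1,\dots,N\}$ satisfy $i\le n+D_i$. Selecting them gives

$$\mathbb E\,S_n(\boldsymbol v+\boldsymbol\xi)\ge\sum_{i=1}^N\mathbb E\big[(v_i+\xi)\mathbf 1\{i\le n+D\}\big]=\mathbb E\,S_{n+D}(\boldsymbol v)+\mathbb E[\xi D]. \tag{7}$$

It remains to estimate moments. Let $\eta$ be the truncation of $\xi$, let $\eta'$ be an independent copy, and put $Z=\beta(\eta-\eta')$. Define

$$q(u)=\#\{m\in\mathbb Z_{\ge1}:m<u\}-\#\{m\in\mathbb Z_{\ge1}:m<-u\}.$$

Then $\mathbb E[D\mid\xi]=\mathbb E[q(Z)\mid\xi]$. Since $q$ is odd and $Z$ is symmetric, $\mathbb ED=0$. Since $|q(u)-u|\le1$,

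$$\big|\mathbb E[D\mid\xi]-\beta(\eta-\mathbb E\eta)\big|\le1. \tag{8}$$

Given $\xi$, the variable $D$ is a signed sum of independent indicators whose means add up to at most $\mu=\mathbb E[\,|Z|\mid\xi]$. Its conditional variance is thus at most $\mu$, and its conditional fourth central moment is at most $\mu+3\mu^2$.

We have $\mathbb E\mu^2\le2\beta^2$ and $\beta\ge2$. Together with (8), these facts give

$$\mathbb ED^2\le(\beta+1)^2+2\beta\le\beta^2+5\beta$$

and, by Minkowski's inequality, $\mathbb E|D|^3\le C\beta^3$. Finally, (8) and $\beta/r^2=32k$ give

$$\mathbb E[\xi D]\ge\beta\,\mathbb E[\xi\eta]-1\ge\beta\big(1-\mathbb E\xi^4/r^2\big)-1\ge\beta-Ck.$$

Substituting into (7) proves (6). □

We now construct a barrier. Let $J=\lfloor N-k-kw^{3/2}\rfloor$, which is nonnegative because $w\ge4$. Define

$$A=\sqrt{\frac Jk}\Big(1-\frac{J}{3N}\Big),\qquad \phi(j)=Aj-\frac{2j^{3/2}}{3\sqrt k}.$$

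The function $\phi$ is concave, and $A$ is chosen so that

$$\phi(J)+(N-J)\phi'(J)=0. \tag{9}$$

With $p=\sqrt{J/N}$, we have $A=\frac23w-\frac w3(1-p)^2(2+p)$ and $1-p\le(N-J)/N\le3w^{-1/2}$. Consequently,

$$\tfrac23w-9\le A\le\tfrac23w,\qquad \max_{j\ge0}\phi(j)=\frac{kA^3}{3}\le\frac{kw^3}{10}. \tag{10}$$

Fix an integer $0\le j\le J$, put $n=j+k$, and take $\beta$ and $D$ from Lemma 2. For $u\ge-1$,

$$(1+u)^{3/2}\le1+\tfrac32u+\tfrac38u^2+\tfrac18|u|^3.$$

This follows from Taylor's theorem for $u\ge0$ and from the binomial series for $u\le0$. Applying it with $u=D/n$ yields

$$\mathbb E\phi(n+D)\ge\phi(n)-\frac{\mathbb ED^2}{2\beta}-\frac{2k\,\mathbb E|D|^3}{3\beta^3}\ge\phi(n)-\frac\beta2-Ck.$$

By concavity, $\phi(n)\ge\phi(j)+k\phi'(n)=\phi(j)+kA-\beta/2$. The two losses of $\beta/2$ exactly offset the gain in (6):

$$\mathbb E\phi(n+D)+\beta\ge\phi(j)+kA-Ck. \tag{11}$$

For the given algorithm, define

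$$g_t(j)=\mathbb E\big[k\,\mathrm{Reg}_t+S_j(\boldsymbol z_t)\big]+V_t .$$

Let $C_1$ be the sum of the constants in (6) and (11), and let $c_t=kt(A-C_1)-kw^3/10$. We claim that

$$g_t(j)\ge\phi(j)+c_t\qquad\text{for all }0\le j\le N. \tag{12}$$

For $t=0$, this follows from (10). Suppose that it holds for $t-1$.

For $j\le J$, apply Lemma 1, then (2) and (3), and then Lemma 2 conditionally on the past. With the induction hypothesis and (11), we get

$$g_t(j)\ge\mathbb E\,g_{t-1}(n+D)+\beta-Ck\ge\phi(j)+c_t.$$

For $j>J$, we use conservation of workload. Since $\boldsymbol z_t$ sums to zero, $g_t(N)=g_t(0)\ge c_t$. The concave sequence $g_t$ therefore lies above the chord from $(J,\phi(J)+c_t)$ to $(N,c_t)$. By (9), this chord is tangent to $\phi+c_t$, so it lies above $\phi+c_t$.

This proves (12). Taking $t=T$ and $j=0$, and using (10), proves the theorem. □

### B. Matching Upper Bound

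**Theorem 2.** *Under Assumptions 1 and 2, LEVEL$_k$ satisfies*

$$\mathbb E\,\mathrm{Reg}_T\ \le\ \sigma T\Big(\frac23\sqrt{\frac Nk}+C\sqrt{\ln N}\Big)+2V_T.$$

*Proof.* Again let $\sigma=1$. Put $\delta=\sqrt{\ln N}$ and $\theta=\delta/N$. For a random variable $X$, write

$$\mathcal E(X)=\theta^{-1}\ln\mathbb Ee^{\theta X}.$$

This functional is monotone and satisfies $\mathcal E(X)\ge\mathbb EX$. It is convex by Hölder's inequality. Define

$$\Gamma_t=\sum_{\tau\le t}\big(S_k(\boldsymbol y_\tau)-\|\boldsymbol\epsilon_\tau\|_1\big),$$

$$X_t(a)=\Gamma_t+U_a(\boldsymbol z_t),\qquad Y_t(a)=\Gamma_{t-1}+U_a(\boldsymbol z_{t-1}+\boldsymbol\xi_t^\circ)+ka.$$

Let $\nu$ be the common law of the coordinates of $\boldsymbol\xi^\circ$. It has mean zero, variance $1-1/N$, and third absolute moment at most $C$.

**Lemma 3.** *For every $t\ge1$:*

i) *$\Gamma_t\le Y_t(a)$ for all $a$;*

ii) *$X_t(a)\le\max\{Y_t(a),\,\Gamma_t-Na\}$ for $a\ge-w/3$;*

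iii) *$\mathcal E(Y_t(a))\le ka+b^2\delta+\int\mathcal E(X_{t-1}(a-\zeta))\,\nu(d\zeta)$ for all $a$.*

***Proof of Lemma 3.*** We have $S_k(\boldsymbol y_t)\le ka+\sum_{i\in K}(y_{i,t}-a)_+$. By (2) and (3), it follows that

$$\Gamma_t+\sum_{i\notin K}(y_{i,t}-a)_+\le Y_t(a), \tag{13}$$

which implies i).

Let $a\ge-w/3$. If $a\ge h$, then (4) and Assumption 2 show that the sum in (13) equals $U_a(\boldsymbol z_t)$. If $a<h$, every coordinate of $\boldsymbol z_t$ exceeds $a$, so $U_a(\boldsymbol z_t)=-Na$. This proves ii).

For iii), fix $\boldsymbol v$ and let $F=U_a(\boldsymbol v+\boldsymbol\xi^\circ)$. We use the standard sub-Gaussian form of the bounded-differences argument (see [12]). By (3), $F$ is 1-Lipschitz in each $\xi_i$. Each increment of its Doob martingale is therefore, conditionally, of the form $\psi(\xi)-\mathbb E\psi(\xi)$ with $\psi$ 1-Lipschitz. Symmetrizing with an independent copy $\xi'$ gives

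$$\mathbb Ee^{\theta(\psi(\xi)-\mathbb E\psi(\xi))}\le\mathbb E\cosh\big(\theta(\xi-\xi')\big)\le e^{\theta^2b^2}.$$

Hence

$$\mathcal E(F)\le\mathbb EF+N\theta b^2=\int U_{a-\zeta}(\boldsymbol v)\,\nu(d\zeta)+b^2\delta.$$

Apply this conditionally on the past with $\boldsymbol v=\boldsymbol z_{t-1}$, and then use the convexity of $\mathcal E$. □

Let $B=\frac23w+\delta$ and $u(a)=\frac k3(B-a)_+^3$. We need two properties of this barrier. First, $u''(a)=2k(B-a)_+$ is $2k$-Lipschitz, so Taylor's theorem gives

$$ka+\int u(a-\zeta)\,\nu(d\zeta)\le u(a)+k(B+C_2)\qquad\text{for }a\le B, \tag{14}$$

where $C_2$ depends only on $b$. Second, the convex function $u(a)+Na$ is minimized at $a_0=B-w$, because $kw^2=N$. Thus

$$u(a)+Na\ge u(a_0)+Na_0=N\delta\qquad\text{for all }a. \tag{15}$$

Put $\rho=k(B+C_2)+b^2\delta+1/\delta$. We claim that

$$\mathcal E(X_t(a))\le u(a)+t\rho\qquad\text{for all real }a. \tag{16}$$

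For $t=0$, we have $X_0(a)=N(-a)_+\le u(a)$ by (15). Suppose that (16) holds for $t-1$, and let $c=t\rho-1/\delta$.

Lemma 3 iii) and (14) give $\mathcal E(Y_t(a))\le u(a)+c$ for $a\le B$. Taking $a=B$ in Lemma 3 i) gives $\mathcal E(\Gamma_t)\le c$. By (15), it follows that

$$\mathcal E(\Gamma_t-Na)\le u(a)+c-N\delta.$$

Now let $a_0\le a\le B$. Since $a_0\ge-w/3$, Lemma 3 ii) applies, and

$$\mathbb Ee^{\theta X_t(a)}\le e^{\theta(u(a)+c)}\big(1+e^{-\theta N\delta}\big).$$

Here $e^{-\theta N\delta}=1/N$ and $\theta^{-1}\ln(1+1/N)\le1/\delta$. So (16) holds on $[a_0,B]$.

For $a>B$, it follows from $X_t(a)\le X_t(B)$. For $a<a_0$, it follows from $X_t(a)\le X_t(a_0)+N(a_0-a)$ and (15). This completes the induction.

Taking $a=B$ in (16) gives $\mathbb E\Gamma_T\le T\rho$, and therefore

$$\frac1k\sum_{t\le T}\mathbb E\,S_k(\boldsymbol y_t)\le T\big(\tfrac23w+C\delta\big)+V_T. \tag{17}$$

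By (4), each coordinate of $\boldsymbol z_t$ is nonpositive or equals $y_{i,t}$ for some $i\notin K$. Hence $\max_i z_{i,t}\le S_k(\boldsymbol y_t)/k$. By (2) and (3),

$$M_t\le\max_i z_{i,t-1}+\max_i\xi^\circ_{i,t}+\|\boldsymbol\epsilon_t\|_1.$$

The middle term has expectation at most $b\sqrt{2\ln N}$. Summing over $t$ and using (17) proves the theorem. □

### C. Exact Optimality for One Donor

For log-concave steps, LEVEL$_1$ is optimal beyond the leading term, provided that the boundaries play no role.

**Theorem 3.** *Suppose that $\boldsymbol\epsilon_t=\boldsymbol 0$ for all $t$ and that $\xi$ has a log-concave density. Suppose also that either*

a) *negative loads are permitted, and LEVEL$_1$ uses $p_i=-\infty$ for the straggler; or*

b) *$|\xi|\le c$, where $4cT\le L\min_i x^*_{i,0}$.*

*Then every one-donor algorithm $\mathcal A$ and every real $\lambda$ satisfy*

$$\Pr\big(\mathrm{Reg}_T(\mathrm{LEVEL}_1)>\lambda\big)\le\Pr\big(\mathrm{Reg}_T(\mathcal A)>\lambda\big).$$

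*Proof.* We first reduce b) to a). In version a) of the rule, $\min_i y_{i,t}\le h\le0$, so $\|\boldsymbol z_t\|_\infty\le\|\boldsymbol y_t\|_\infty$. Under b), this gives $\|\boldsymbol z_t\|_\infty\le2ct$. Also, $Lx^*_{i,t}\ge Lx^*_{i,0}-2ct$. Thus $\boldsymbol x_t^*$ and $\boldsymbol x_{t+1}$ stay nonnegative, and the two versions of the rule coincide. Permitting negative loads only enlarges the set of competitors, so it suffices to treat a).

A *state* is a pair $(R,\boldsymbol v)$ of accumulated regret and a zero-sum imbalance vector. Write $(R,\boldsymbol v)\preceq(\tilde R,\tilde{\boldsymbol v})$ if

$$R+S_j(\boldsymbol v)\le\tilde R+S_j(\tilde{\boldsymbol v})\qquad\text{for all }0\le j\le N.$$

A *successor* of $(R,\boldsymbol y)$ is a state $(R+\max_i y_i,\boldsymbol z)$ in which $z_i<y_i$ for at most one $i$. Let $\Lambda(R,\boldsymbol y)$ be the successor chosen by LEVEL$_1$.

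**Lemma 4.** *If $(R,\boldsymbol y)\preceq(\tilde R,\tilde{\boldsymbol y})$, then $\Lambda(R,\boldsymbol y)\preceq(\tilde R',\tilde{\boldsymbol z})$ for every successor $(\tilde R',\tilde{\boldsymbol z})$ of $(\tilde R,\tilde{\boldsymbol y})$.*

***Proof of Lemma 4.*** Write $\Lambda(R,\boldsymbol y)=(R',\boldsymbol z)$, and let $m$ be the number of non-stragglers with $y_i>h$. The vector $\boldsymbol z$ consists of these $m$ coordinates and $N-m$ copies of $h$. For $0\le j\le m$, Lemma 1 gives

$$R'+S_j(\boldsymbol z)=R+S_{j+1}(\boldsymbol y)\le\tilde R+S_{j+1}(\tilde{\boldsymbol y})\le\tilde R'+S_j(\tilde{\boldsymbol z}).$$

The required inequality for $j=N$ is the same as for $j=0$. On $m\le j\le N$, its left side is linear and its right side is concave. It holds at both endpoints, so it holds throughout. □

**Lemma 5.** *If $(R,\boldsymbol v)\preceq(\tilde R,\tilde{\boldsymbol v})$, then two copies $\boldsymbol\xi,\tilde{\boldsymbol\xi}$ of the step vector can be coupled so that $(R,\boldsymbol v+\boldsymbol\xi^\circ)\preceq(\tilde R,\tilde{\boldsymbol v}+\tilde{\boldsymbol\xi}^\circ)$ almost surely.*

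***Proof of Lemma 5.*** Let $\Delta=\tilde R-R\ge0$. Form $\hat{\boldsymbol v}$ from $\tilde{\boldsymbol v}$ by adding $\Delta$ to a largest coordinate and subtracting $\Delta$ from a different, smallest coordinate. Then $\hat{\boldsymbol v}$ majorizes $\boldsymbol v$: their sums agree, and $S_j(\boldsymbol v)\le S_j(\hat{\boldsymbol v})$ for all $j$.

It suffices to couple the steps so that $\hat{\boldsymbol v}+\tilde{\boldsymbol\xi}$ majorizes $\boldsymbol v+\boldsymbol\xi$. The two step vectors then have the same average, and

$$S_j(\boldsymbol v+\boldsymbol\xi^\circ)\le S_j(\hat{\boldsymbol v}+\tilde{\boldsymbol\xi}^\circ)\le S_j(\tilde{\boldsymbol v}+\tilde{\boldsymbol\xi}^\circ)+\Delta.$$

By the Hardy–Littlewood–Pólya lemma [13], $\boldsymbol v$ is obtained from $\hat{\boldsymbol v}$ by finitely many permutations and transfers. A transfer preserves the sum of two coordinates and reduces their absolute difference. Couplings can be composed, so we need only treat one such operation. For a permutation, permute the steps in the same way.

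For a transfer between coordinates 1 and 2, use the same values of $\xi_3,\dots,\xi_N$ and of $\xi_1+\xi_2$ in both copies. Given this sum, $\xi_1-\xi_2$ has a symmetric log-concave density, which is nonincreasing on $[0,\infty)$. Hence $|\gamma+\xi_1-\xi_2|$ is stochastically nondecreasing in $|\gamma|$. We can therefore couple the differences so that

$$|v_1-v_2+\xi_1-\xi_2|\le|\hat v_1-\hat v_2+\tilde\xi_1-\tilde\xi_2|.$$

This is the required majorization. □

Define $\Phi_T(R,\boldsymbol v)=\mathbf 1\{R>\lambda\}$ and

$$\Phi_{t-1}(R,\boldsymbol v)=\mathbb E\,\Phi_t\big(\Lambda(R,\boldsymbol v+\boldsymbol\xi^\circ)\big).$$

Then $\Phi_0(0,\boldsymbol 0)$ is the tail probability for LEVEL$_1$. By Lemmas 4 and 5 and backward induction, every $\Phi_t$ is nondecreasing with respect to $\preceq$.

Along a run of $\mathcal A$, Lemma 4 applied to two equal states gives $\Lambda(\mathrm{Reg}_{t-1},\boldsymbol y_t)\preceq(\mathrm{Reg}_t,\boldsymbol z_t)$. Hence $\mathbb E\,\Phi_t(\mathrm{Reg}_t,\boldsymbol z_t)$ is nondecreasing in $t$. Comparing $t=0$ with $t=T$ proves the theorem. □

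## VI. Comparison with DOLBIE

Our comparison is analytical. For the costs (1), the update of [1] gives each non-straggler the load

$$x_{i,t+1}=x_{i,t}+\alpha_t(x'_{i,t}-x_{i,t}),\qquad x'_{i,t}=\min\Big\{1,\ x_{i,t}+\frac{M_t-y_{i,t}}{L}\Big\},$$

and leaves the remainder to the straggler. To keep the loads nonnegative, [1] uses nonincreasing step sizes starting from $\alpha_1=x_{\min}/(N-2+x_{\min})$, where $x_{\min}=\min_i x_{i,1}$. Since $x_{\min}\le1/N$, these step sizes satisfy $\alpha_t\le(N-1)^{-2}$.

**Theorem 4.** *Under Assumptions 1 and 2, DOLBIE with these step sizes satisfies*

$$\mathbb E\,\mathrm{Reg}_T\ge\sigma T\Big(\frac N6-C\Big)-\sigma N^3-NV_T.$$

*Proof.* Let $\sigma=1$ and $\omega=1/(N-1)$. The update satisfies

$$\|\boldsymbol z_t-\boldsymbol y_t\|_1\le2\omega^2\sum_i(M_t-y_{i,t})=2\omega^2NM_t.$$

Moreover, $\boldsymbol z_t$ sums to zero and has no coordinate above $M_t$, so $\|\boldsymbol z_t\|_1\le2NM_t$.

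Let $\Psi(\boldsymbol v)=\sum_i(1-\cos\omega v_i)$. It takes values in $[0,2N]$ and is $\omega$-Lipschitz in $\ell_1$. Taylor's theorem and $\cos u\ge1-|u|$ give

$$\mathbb E\Psi(\boldsymbol v+\boldsymbol\xi^\circ)\ge\Psi(\boldsymbol v)+\tfrac12\omega^2(N-1)-\tfrac12\omega^3\|\boldsymbol v\|_1-CN\omega^3.$$

Apply this with $\boldsymbol v=\boldsymbol z_{t-1}$. The correction then lowers $\Psi$ by at most $2\omega\|\boldsymbol\epsilon_t\|_1$, and the update lowers it by at most $2\omega^3NM_t$. Summing over $t$, we obtain

$$2N\ge T\big(\tfrac12\omega^2(N-1)-CN\omega^3\big)-3\omega^3N\,\mathbb E\,\mathrm{Reg}_T-2\omega V_T.$$

Dividing by $3\omega^3N$ and rearranging proves the claim. □

**Corollary 1.** *Consider the clipped walk under Assumption 1, and let $N\to\infty$ with $b$ fixed.*

i) *If $\sigma=o(L/N^{3/2})$ and $T/N\to\infty$, then the least expected regret of a one-donor algorithm is $(\frac23+o(1))\sigma\sqrt N\,T$, and LEVEL$_1$ achieves this rate.*

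ii) *If $\sigma=o(L/N^2)$ and $T/N^2\to\infty$, then DOLBIE has expected regret at least $(\frac16-o(1))\sigma NT$. In the same regime, expected regret $O(\sigma\sqrt{\ln N}\,T)$ is achievable with $k$ donors if and only if $k=\Omega(N/\ln N)$.*

*Proof.* Assumption 2 holds for all large $N$. By (5), $V_T=o(\sigma\sqrt N\,T)$ in case i), and $V_T=o(\sigma T)$ in case ii). The conditions on $T$ make the start-up terms negligible. Now apply Theorems 1, 2, and 4. □

The path length used in [1] is $P_T=\sum_{t=2}^T\|\boldsymbol x_t^*-\boldsymbol x_{t-1}^*\|_2$, and it satisfies $L\,\mathbb EP_T\le\sigma\sqrt N\,T+V_T$. In case i), every one-donor algorithm therefore has expected regret at least $(\frac23-o(1))L\,\mathbb EP_T$.

The extra factor $\sqrt N$ lost by DOLBIE is due to its step-size cap. To see this, consider setting b) of Theorem 3 under Assumption 1, and run the same update with $\alpha_t=1/N$. The straggler moves to imbalance zero, and every other worker moves to $(1-1/N)y_{i,t}+M_t/N$. As in the proof of Theorem 3, $\|\boldsymbol y_t\|_\infty\le2ct$, so the loads stay nonnegative and the truncation in $x'_{i,t}$ is inactive. Expanding the squares gives

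$$\|\boldsymbol z_t\|_2^2\le\|\boldsymbol y_t\|_2^2-(1-1/N)M_t^2.$$

Each random step adds $(N-1)\sigma^2$ to the expected squared norm. Hence $\sum_t\mathbb EM_t^2\le N\sigma^2T$, and $\mathbb E\,\mathrm{Reg}_T\le\sigma\sqrt N\,T$. In this setting, for large $N$ and $T\gg N$, retuning alone brings DOLBIE within a factor $3/2+o(1)$ of the best one-donor algorithm.

## VII. Conclusion

For equal-speed workers with slowly drifting random-walk delays, relieving one worker per round costs $(\frac23+o(1))\sigma\sqrt N$ per round in the long run. Water-filling attains this rate while remaining risk-averse, and it is exactly optimal for log-concave steps away from the boundaries. DOLBIE can thus be improved by a factor $\Omega(\sqrt N)$ within its own design, and going below the rate of LEVEL$_1$ requires more donors per round. Our upper bound and optimality theorem rely on equal speeds and identically distributed steps. The sharp constant for heterogeneous workers remains open.
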